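# A Short Proof of Structural Consistency for Time-Varying Dynamic Bayesian Networks, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-varying dynamic Bayesian network can be estimated by a kernel reweighted $\ell_1$-regularized auto-regression. Song, Kolar and Xing stated that this procedure recovers the network when $s\log p=o(Th)$, where $p$ is the number of nodes, $s$ the maximum indegree, $T$ the length of the series and $h$ the bandwidth. We show that their statement is false as printed, and give a short proof of a corrected one. We assume unit Gaussian noise, Lipschitz coefficients, state covariances of bounded operator norm, their coherence condition with constant $d<1$, and nonzero coefficients no smaller than the penalty. When $p\to\infty$ and $h=O(T^{-1/3})$, we obtain their conclusion with their penalty provided also that $s=O(\sqrt{Th\log p})$. Otherwise we need an extra term of order $s/(Th)$ in the penalty, and a counterexample shows that this order cannot be lowered. The proof consists of one concentration lemma and three short steps.

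## 1 Introduction

Regulatory and neural networks change while they are being observed, and often only one time series is available from which to infer them. Song, Kolar and Xing [1] modeled such systems as time-varying dynamic Bayesian networks (TV-DBNs), and estimated the parents of each node by a Lasso that favors observations close to the time of interest. Their Theorem 1 asserts that the estimated graph is exactly right with probability tending to one.

The argument described in [1] adapts Bunea's analysis of the Lasso [2], with additional work for temporal dependence and for the error of a locally stationary approximation. Its details are deferred to a longer version, and we know of no complete published proof. The closest complete result we know is due to Bento, Ibrahimi and Montanari [3]. They treat time-invariant models under an irrepresentability condition, with a sample size of order at least $s^3\log p$. They bound the gradient and the Hessian separately and use a four-term expansion involving the inverse Hessian. For time-varying models, Ding, Qiu and Chen [4] study a thresholded Dantzig-type estimator, and Bodelet et al. [5] give error bounds and inference for a local Lasso. Both works pass through approximating stationary processes.

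The theorem of [1] cannot be proved as printed, because it is false. We prove a corrected version by comparing the estimator with the solution of its own *expected* optimality equations. This has three benefits. (*i*) The expectation is taken under the actual process, so no stationary approximation is needed. (*ii*) All randomness enters through one centered matrix, so one concentration lemma suffices. (*iii*) A single inequality excludes both false and missed edges, with no oracle inequality, restricted eigenvalue condition or expansion of an inverse. The argument leaves a remainder of order $s/(Th)$, and we show that this remainder is real.

The ingredients have a long history. Constructing a solution on the true support and then checking optimality is the primal–dual witness method of Wainwright [6]. Coordinatewise bounds under coherence appear in [2, 7]. Gaussian quadratic forms and nets were used for time series by Basu and Michailidis [8], and our decay estimate is the usual Lyapunov argument. Our main counterexample exploits the feedback bias of least squares, known from Nickell [9] and analyzed for many regressors by Mikusheva and Sølvsten [10]. What we add is the short combination of these tools, the corrected statement, and the consequence of that bias for support recovery.

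## 2 Preliminary

Let $A(\cdot):[0,1]\to\mathbb R^{p\times p}$ and $A^t=A(t/T)$. We observe $X^0,\dots,X^T$, where

$$X^t=A^tX^{t-1}+\epsilon^t,\qquad \epsilon^t\ \text{i.i.d. }\mathcal N(0,I).\tag{1}$$

Write $\Sigma^t=\mathbb E[X^tX^{t\top}]$. The initial state is centered Gaussian and independent of the noise, with $\Sigma^0\succeq I$, as holds for any state that has received one innovation. Then

$$\Sigma^t=A^t\Sigma^{t-1}A^{t\top}+I\succeq I.\tag{2}$$

We let $S_i^t$ be the support of row $i$ of $A^t$, and $\|\cdot\|$ the operator norm. We use two standard facts.

**Chi-square tails** [11, Lemma 1]. If $g_j$ are independent standard normal variables, $\mu_j\ge0$ and $y>0$, then with probability at least $1-2e^{-y}$,
$$\Big|\sum_j\mu_j(g_j^2-1)\Big|\le2\|\mu\|_2\sqrt y+2\|\mu\|_\infty y.$$

**Nets** [12, Lemmas 5.2 and 5.4]. The unit sphere of $\mathbb R^m$ contains a set $N$ of at most $9^m$ points such that $\|B\|\le2\max_{v\in N}|v^\top Bv|$ for every symmetric $B$.

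## 3 Estimating a Time-Varying DBN

Fix $t^*\in[0,1]$ and weights $w_1,\dots,w_T\ge0$ that sum to one. Row $i$ of the estimate $\hat A$ of $A(t^*)$ minimizes

$$F(b)=\sum_{t}w_t\,(X_i^t-b^\top X^{t-1})^2+\lambda\|b\|_1.\tag{3}$$

The effective sample size is $n=1/\max_tw_t\le T$.

*Kernel weights* are $w_t\propto K((t/T-t^*)/h)$. Here $K$ is nonnegative, symmetric, bounded, zero outside $[-1,1]$, and Riemann integrable with positive integral. Such a kernel is bounded below on some subinterval of $(0,1)$ and on its mirror image. Hence $n\ge c_KTh$ for all $t^*\in[0,1]$, once $h\le1/2$ and $Th$ is large.

Put $r=\lambda/2$ and
$$\hat c(b)=\sum_tw_tX^{t-1}(X_i^t-b^\top X^{t-1}),\qquad G=\sum_tw_tX^{t-1}X^{t-1\top}.$$
A vector $b$ with support $S$ and signs $z\in\{\pm1\}^S$ minimizes $F$ if and only if

$$\hat c_S(b)=rz,\qquad|\hat c_k(b)|\le r\quad(k\notin S).\tag{4}$$

In that case $F(b+v)-F(b)\ge v^\top Gv+2\sum_{k\notin S}(r-|\hat c_k(b)|)|v_k|$. So the minimizer is unique if $G_{SS}\succ0$ and the inequalities in (4) are strict.

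## 4 Statistical Properties

**Theorem 1.** *In model (1), suppose that:*

1. *Every entry of $A(\cdot)$ is $L$-Lipschitz.*
2. *Every nonzero entry of $A(t^*)$ has absolute value at least $\lambda$.*
3. *For some $s\ge1$ and $d\in[0,1)$, and all $i$ and $t$, we have $|S_i^t|\le s$ and $|\Sigma^t_{jk}|\le d/s$ whenever $j\in S_i^t$ and $k\ne j$.*
4. *The weight $w_t$ vanishes when $|t/T-t^*|>h$.*
5. *$\|\Sigma^t\|\le M$ for all $t$.*

*There is a constant $C=C(L,M,d)$ with the following property. Let $\delta\in(0,1)$ and $\ell=\log(4p^2/\delta)$. If*

$$n\ge C(s+\ell)\qquad\text{and}\qquad\lambda\ge C\omega,\quad\text{where }\ \omega=\sqrt{\frac{\ell}{n}}+\frac sn+h,\tag{5}$$

*then with probability at least $1-\delta$ the estimate $\hat A$ is unique and has the same support and signs as $A(t^*)$.*

**Corollary 2.** *Assume Conditions 1–5 with kernel weights and fixed $L,M,d,K$. Let $p\to\infty$, $h=O(T^{-1/3})$ and $s\log p=o(Th)$. Take*
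$$\lambda=C'\Big(\sqrt{\frac{\log p}{Th}}+\frac{s}{Th}\Big)$$
*with $C'$ a sufficiently large constant. Then, for each $t^*\in[0,1]$ at which Condition 2 holds,*
$$\mathbb P\big[\operatorname{supp}\hat A=\operatorname{supp}A(t^*)\big]\to1.$$
*If $s=O(\sqrt{Th\log p})$, one may take $\lambda$ to be a sufficiently large constant multiple of $\sqrt{\log p/(Th)}$.*

*Proof.* Apply Theorem 1 with $\delta=1/p$, noting that $n\ge c_KTh$ and $h=O((Th)^{-1/2})$. ∎

For bounded $p$, the same proof works with $\log p$ replaced throughout by any sequence tending to infinity.

**Relation to the printed statement.** We fix the following conventions for Theorem 1 of [1].

- Its loss has a factor $1/T$ in addition to normalized weights. We omit this factor.
- We read $h=O(T^{1/3})$ as $h=O(T^{-1/3})$, and take the symmetric kernel as in Section 3.
- We read $\lambda=O(\cdot)$ as a sufficiently large multiple, since $\lambda=0$ cannot be meant.
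- Its conditions depend on the units of measurement. We use unit noise, as in its simulations. For noise variance $\sigma^2$, rescaling turns our conditions into $d<\sigma^2$ and nonzero entries of size at least $\lambda/\sigma^2$.

Four changes are substantive: the term $s/(Th)$, the covariance bound, the growth of $p$, and the exclusion of $d=1$. Section 6 shows that none can simply be dropped. We do not claim that Condition 5 is the weakest possible covariance bound. It holds, for example, if $\Sigma^0$ is bounded and $\|A^t\|$ is bounded by a constant below one.

In other respects we assume less than [1]. No second derivative is needed, and the signal threshold is $\lambda$ instead of $2\lambda$. The threshold is imposed only at $t^*$, so edges may appear and disappear at other times.

## 5 Proof of Theorem 1

Let $Z^t=(X^{t-1},X^t)\in\mathbb R^{2p}$ and $D=\sum_tw_t\,(Z^tZ^{t\top}-\mathbb E[Z^tZ^{t\top}])$.

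**Lemma 3.** *Assume Condition 5. Let $V\subseteq\mathbb R^{2p}$ be a fixed subspace of dimension at most $m$, and let $x>0$ satisfy $3m+x\le n$. With probability at least $1-2e^{-x}$, all unit vectors $u,v\in V$ satisfy*
$$|u^\top Dv|\le48M^2\sqrt{(3m+x)/n}.$$

*Proof.* Put $|v|_t^2=v^\top\Sigma^tv$ and $\rho=\sqrt{1-1/M}$. By (2),
$$|A^{t\top}v|_{t-1}^2=|v|_t^2-\|v\|_2^2\le\rho^2|v|_t^2.$$
For $t\ge t'$ we have $\mathbb E[X^tX^{t'\top}]=A^t\cdots A^{t'+1}\Sigma^{t'}$. Iterating the contraction and applying Cauchy–Schwarz bounds the norm of this matrix by $M\rho^{t-t'}$. So the covariance matrix of the whole path has norm at most $M(1+\rho)/(1-\rho)\le4M^2$.

For a unit vector $v\in\mathbb R^{2p}$, the Gaussian vector $(\sqrt{w_t}\,v^\top Z^t)_t$ therefore has covariance eigenvalues $\mu_j\le8M^2/n$. Their sum is at most $2M$, so $\|\mu\|_2^2\le16M^3/n$. Now $v^\top Dv$ is distributed as $\sum_j\mu_j(g_j^2-1)$. With $y=3m+x\le n$, the chi-square bound gives $|v^\top Dv|\le24M^2\sqrt{y/n}$ except with probability $2e^{-y}$. A union bound over a net of $V$ with at most $9^m\le e^{3m}$ points finishes the proof. ∎

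Fix a row $i$. Let $\beta$ and $a^t$ be row $i$ of $A(t^*)$ and of $A^t$, written as columns. Let $S$ and $z$ be the support and signs of $\beta$. Let $c(\cdot)$ be the affine function $\hat c(\cdot)$ with its coefficients replaced by their expectations. The linear parts of $\hat c$ and $c$ are $-G$ and $-\Gamma$, where
$$\Gamma=\sum_tw_t\Sigma^{t-1}\succeq I.$$
We take $C$ in (5) as large as the steps below require. If $S$ is empty, terms indexed by $S$ are absent.

**Step 1: bias.** Suppose $w_t>0$. Both $a^{t-1}$ and $a^t$ are within $L(h+1/T)\le L\omega\le r$ of $\beta$ in every coordinate. By Condition 2, their entries on $S$ have absolute value at least $r$. Thus $S\subseteq S_i^{t-1}$, and Condition 3 and (2) give

$$|S|\le s,\qquad|\Gamma_{jk}|\le d/s\quad(j\in S,\ k\ne j),\qquad r^2|S|\le\|a^t\|_2^2\le\Sigma^t_{ii}\le M.\tag{6}$$

By (1),
$$c(\beta)=\sum_tw_t\Sigma^{t-1}\big[(a^{t-1}-\beta)+(a^t-a^{t-1})\big].$$
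The first difference is supported in $S_i^{t-1}$, so by Condition 3 it contributes at most $(M+d)L\omega$ to each coordinate. The second has at most $2s$ nonzero entries, each of size at most $L/T$, so it contributes at most $2MLs/T$. Hence

$$\|c(\beta)\|_\infty\le4LM\omega.\tag{7}$$

**Step 2: noise.** Let $b^*$ be the vector supported in $S$ that solves the expected equations $c_S(b^*)=rz$. It is deterministic. Cauchy–Schwarz gives $\|c(0)\|_2\le M$, so by (6),
$$\|b^*\|_2=\|\Gamma_{SS}^{-1}(c_S(0)-rz)\|_2\le2M.$$
Put $\theta=(-b^*,e_i)$ and $f_k=(e_k,0)$, where $e_k$ are the coordinate vectors. Then $\|\theta\|_2\le3M$. The vector $\xi=\hat c(b^*)-c(b^*)$ and the matrix $G-\Gamma$ have entries
$$\xi_k=f_k^\top D\theta,\qquad(G-\Gamma)_{kj}=f_k^\top Df_j.$$

Apply Lemma 3 with $x=\ell$ to the span of $\{f_k,\theta\}$ and to the span of $\{f_k,\theta\}\cup\{f_j:j\in S\}$, for all $i$ and $k$. The total failure probability is at most $4p^2e^{-\ell}=\delta$. Set $\alpha=128M^2\sqrt{(s+\ell)/n}$, which is at most $1/2$ by (5). Outside the failure event, for all $k$,
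$$|\xi_k|\le384M^3\sqrt{\ell/n},\qquad\|\xi_S\|_2\le3M\alpha,\qquad\|(G-\Gamma)_{kS}\|_2\le\alpha,\qquad G_{SS}\succeq\tfrac12I.$$

Let $\hat b$ be the vector supported in $S$ that solves $\hat c_S(\hat b)=rz$. Subtracting the expected equations gives $\hat b_S-b^*_S=G_{SS}^{-1}\xi_S$. Therefore

$$\|\hat c(\hat b)-c(\hat b)\|_\infty=\|\xi-(G-\Gamma)(\hat b-b^*)\|_\infty\le384M^3\sqrt{\ell/n}+6M\alpha^2\le C_M\,\omega,\tag{8}$$

where $C_M$ depends only on $M$.

**Step 3: optimality.** Put $\Delta=\hat b-\beta$ and $\eta=c(\beta)+\hat c(\hat b)-c(\hat b)$, so that
$$\hat c(\hat b)=\eta-\Gamma\Delta.$$
By (5), (7) and (8), $\|\eta\|_\infty\le\gamma r$ with $\gamma=(1-d)/4$. On $S$ the identity reads $\Gamma_{SS}\Delta_S=\eta_S-rz$. Since $\Gamma_{SS}\succeq I$,
$$\|\Delta\|_1\le\sqrt s\,\|\Delta\|_2\le s(1+\gamma)r.$$
By (6), every coordinate $k$ now satisfies

$$|\hat c_k(\hat b)+\Gamma_{kk}\Delta_k|\le\|\eta\|_\infty+\frac ds\|\Delta\|_1\le\gamma r+d(1+\gamma)r<r.\tag{9}$$

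For $k\notin S$ we have $\Delta_k=0$, so (9) says $|\hat c_k(\hat b)|<r$. For $k\in S$ we have $|\hat c_k(\hat b)|=r$ and $\Gamma_{kk}\ge1$, so (9) gives $|\Delta_k|<2r\le|\beta_k|$. Thus $\hat b$ has support $S$ and signs $z$, and it satisfies (4) with strict inequalities. It is the unique minimizer of (3). This holds for all rows on the same event. ∎

## 6 Counterexamples

This section is not needed for the proof above. Throughout, $A$ is constant, the process is stationary, $t^*=1/2$, $h=T^{-1/3}$, and $K$ is the indicator of $[-1,1]$. The weights then equal $1/n$ on a window of $n\sim2Th$ consecutive times.

We first rewrite (4) for a row $i$ with true support $S$. With $t$ ranging over the window, let $\mathbf X$ have rows $X_S^{t-1}$, and put $x_k=(X_k^{t-1})_t$ and $\varepsilon=(\epsilon_i^t)_t$. Let $H=G_{SS}$, and let $P$ be the projection onto the column space of $\mathbf X$. If $H$ is invertible and some minimizer $\beta+\Delta$ has support $S$ and signs $\hat z$, then

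$$\Delta_S=H^{-1}\Big(\frac{\mathbf X^\top\varepsilon}{n}-r\hat z\Big),\qquad\Big|\frac{x_k^\top(I-P)\varepsilon}{n}+r\,G_{kS}H^{-1}\hat z\Big|\le r\quad(k\notin S).\tag{10}$$

**Proposition 4.** *Let $s$ be even, with $s/\sqrt n\to\infty$ and $s\le n^{3/5}$.*

*(a) There is a model with $p=3s/2+1$, maximum indegree $s$, $\|A\|<1$, smallest nonzero entry $1/(2\sqrt s)$ in absolute value, and diagonal covariance of norm $4/3$, that has the following property. For any sequence $\lambda_0=o(s/n)$, with probability tending to one no $\lambda\in[0,\lambda_0]$ recovers the support.*

*(b) If also $s/\sqrt{n\log p}\to\infty$, two nodes can be added so that, with probability tending to one, no $\lambda\ge0$ recovers the support. The covariance stays diagonal and bounded, and all nonzero entries are of larger order than $\sqrt{\log p/n}$.*

The model in (b) satisfies every hypothesis of Theorem 1 of [1], for every $\lambda=O(\sqrt{\log p/(Th)})$. Since all penalties fail, no choice of constant or normalization of the loss rescues that statement. In the model of (a), when $s\ge\sqrt{n\log p}$, our Theorem 1 gives recovery with $\lambda$ a large multiple of $s/n$. So the order of this term in (5) is sharp.

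*Proof.* (a) For $l=1,\dots,s/2$ take nodes $U_l,V_l,W_l$, where $W_l$ is pure noise, and add one node $i$. With independent standard noise in each equation, let
$$\begin{aligned}U_l^t&=\tfrac14(U_l^{t-1}-V_l^{t-1})+\tfrac1{\sqrt6}W_l^{t-1}+\text{noise},\\V_l^t&=\tfrac14(V_l^{t-1}-U_l^{t-1})+\tfrac1{\sqrt6}W_l^{t-1}+\text{noise},\\X_i^t&=\tfrac1{2\sqrt s}\textstyle\sum_l(U_l^{t-1}+V_l^{t-1})+\epsilon_i^t.\end{aligned}$$
The process $(U_l-V_l)/\sqrt2$ is auto-regressive with coefficient $1/2$. The process $(U_l+V_l)/\sqrt2$ is independent of it, and equals $W_l^{t-1}/\sqrt3$ plus noise, so it is white. Both have variance $4/3$. In these coordinates the rows of $A$ have disjoint supports, so $\|A\|=1/\sqrt3$. At any fixed time all nodes are independent, and $X_i$ has variance $4/3$.

The support $S$ of row $i$ consists of the $U_l$ and $V_l$. The path of $X_S$ is independent of that of $\epsilon_i$, and its lag-one covariance matrix $R$ has trace $s/3$.

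Suppose that some $\lambda\le\lambda_0$ gives support $S$, and use (10) with $k=i$. All bounds below are uniform in $\lambda\le\lambda_0$ and in $\hat z$. By Lemma 3, each of
$$\|H-\tfrac43I\|,\qquad\|G_{iS}\|_2,\qquad|G_{iS}z|$$
is $O_P(\sqrt{s/n})$. For the last, use the span of $f_i$ and $\sum_{j\in S}z_jf_j$. Also $\mathbb E\|\mathbf X^\top\varepsilon/n\|_2^2=4s/(3n)$, so
$$\|\Delta\|_2=O_P(\sqrt{s/n}+\lambda_0\sqrt s)=O_P(n^{-1/10}).$$
A wrong sign at $j$ requires $|\Delta_j|\ge1/(2\sqrt s)$, so $\|\hat z-z\|_2\le4\sqrt s\,\|\Delta\|_2$. Consequently
$$\begin{aligned}G_{iS}H^{-1}\hat z&=\tfrac34G_{iS}z+G_{iS}(H^{-1}-\tfrac34I)z+G_{iS}H^{-1}(\hat z-z)\\&=O_P\big(\sqrt{s/n}+s^{3/2}/n+s\,n^{-3/5}\big)=O_P(1).\end{aligned}$$
Thus (10) forces $|x_i^\top(I-P)\varepsilon|\le n\lambda_0\,O_P(1)=o_P(s)$.

We now compute this quantity directly. Write $x_i=q+\varepsilon^-$, where $\varepsilon^-=(\epsilon_i^{t-1})_t$ and $q$ is a function of the path of $X_S$ with $\mathbb E\|q\|_2^2=n/3$. Condition on that path. The term $q^\top(I-P)\varepsilon$ is centered, with variance at most $\|q\|_2^2$. The Gaussian quadratic form $(\varepsilon^-)^\top(I-P)\varepsilon$ has variance at most $2n$ and mean
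$$-\sum_tP_{t,t-1}=-\operatorname{tr}(H^{-1}\hat R),\qquad\hat R=\frac1n\sum_tX_S^{t-2}X_S^{t-1\top},$$
where both sums run over those $t$ for which $t$ and $t-1$ lie in the window. Lemma 3, with uniform weights on $n-1$ times and $m=2s$, gives $\|\hat R-R\|=o_P(1)$. Hence $\operatorname{tr}(H^{-1}\hat R)=s/4+o_P(s)$. Since $\sqrt n=o(s)$,
$$x_i^\top(I-P)\varepsilon=-s/4+o_P(s).$$
The two estimates are compatible only on an event whose probability tends to zero.

(b) Choose $a$ with $\sqrt{\log p/n}\ll a\ll s/n$. Add a pure noise node and a child of it with coefficient $a$. The argument for (a) is unaffected and excludes $\lambda\le4a$. For the child's row, Lemma 3 and a union bound give $\|\hat c(0)\|_\infty\le a+O_P(\sqrt{\log p/n})$, which is below $2a$ with probability tending to one. On that event, zero is the unique minimizer for every $\lambda>4a$, and the new edge is missed. ∎

**Unbounded variance or bounded dimension.** Let all nodes be pure noise except $X_2^t=aX_1^{t-1}+\epsilon_2^t$, with $p\ge3$. The covariance is diagonal. Recovering the empty row 3 requires $|\hat c_2(0)|\le r$. Given the path of $X_2$, this score is centered Gaussian with variance $(1+o_P(1))(1+a^2)/n$. Consistency therefore requires $\lambda\sqrt{n/(1+a^2)}\to\infty$. Every $\lambda=O(\sqrt{\log p/n})$ violates this when $a=1$ and $p=3$. It also does so when $a=p=T$, where Condition 5 fails.

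**The endpoint $d=1$.** Let $|S|=s=\lfloor n^{1/4}\rfloor$ and $p=s+3$. Take a pure noise node $W$ and set
$$X_j^t=\tfrac1sW^{t-1}+\epsilon_j^t\ \ (j\in S),\qquad X_k^t=W^{t-1}+\epsilon_k^t,\qquad X_i^t=\tfrac1{\sqrt s}\sum_{j\in S}X_j^{t-1}+\epsilon_i^t.$$
The only nonzero off-diagonal covariances are $1/s^2$ within $S$ and $1/s$ between $S$ and $k$. So the coherence bound holds with $d=1$, and Condition 5 holds with $M=3$.

Let $\lambda=O(\sqrt{\log p/n})$, which is $o(1/s)$. If row $i$ is recovered, (10) gives $\|\Delta\|_2=o_P(s^{-1/2})$, so $\hat z=z$ outside an event of vanishing probability. Since $\Gamma_{kS}\Gamma_{SS}^{-1}z=s/(s+1)$, Lemma 3 gives
$$G_{kS}H^{-1}z=1+O_P(1/s+s/\sqrt n)=1+O_P(n^{-1/4}).$$
Then (10) requires $x_k^\top(I-P)\varepsilon/n\le o_P(n^{-1/2})$. Given $\mathbf X$ and $x_k$, the left side is centered Gaussian. Its variance is at least $1/(2n)$ with probability tending to one, because Lemma 3 makes $G\succeq I/2$ on $S\cup\{k\}$. The probability of recovery is therefore at most $1/2+o(1)$.

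## 7 Conclusion

Comparing the kernel reweighted Lasso with the solution of its expected optimality equations reduces structural consistency to one concentration bound and the inequality (9). Under the conditions of Corollary 2, this gives the conclusion and penalty stated in [1] for $s=O(\sqrt{Th\log p})$. For larger indegrees, feedback from past noise into the regressors can create false edges unless the penalty is at least of order $s/(Th)$.

## References

[1] L. Song, M. Kolar and E. P. Xing. Time-varying dynamic Bayesian networks. In *Advances in Neural Information Processing Systems 22*, 2009.

[2] F. Bunea. Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. *Electronic Journal of Statistics*, 2:1153–1194, 2008.

[3] J. Bento, M. Ibrahimi and A. Montanari. Learning networks of stochastic differential equations. arXiv:1011.0415, 2010.

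[4] X. Ding, Z. Qiu and X. Chen. Sparse transition matrix estimation for high-dimensional and locally stationary vector autoregressive models. *Electronic Journal of Statistics*, 11, 2017. arXiv:1604.04002.

[5] J. Bodelet, D. La Vecchia, J. Lederer and O. Y. Chén. Local inference for high-dimensional time series. arXiv:2611.09676, 2026.

[6] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202, 2009.

[7] K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electronic Journal of Statistics*, 2:90–102, 2008.

[8] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 43:1535–1567, 2015.

[9] S. Nickell. Biases in dynamic models with fixed effects. *Econometrica*, 49:1417–1426, 1981.

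[10] A. Mikusheva and M. Sølvsten. Linear regression with weak exogeneity. arXiv:2308.08958, 2023.

[11] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338, 2000.

[12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.
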